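\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Stabiliser states can be PAC-learned with a single reduction rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A full description of a quantum state costs exponentially many measurements, but predicting most measurements drawn from a fixed distribution can be much cheaper. Rocchetto (2017) proved that stabiliser states are Probably Approximately Correct (PAC)-learnable from Pauli measurements in polynomial time. His proof combines the linear algebra of stabiliser simulation with Aaronson's general learning theorem. Here we give a short proof that relies on no earlier result. One rule, which cancels the leading bit of a Pauli operator against a known stabiliser, builds the hypothesis, evaluates it and explains why it generalises. For pure or mixed stabiliser states on $n$ qubits the argument needs $(3n+2\ln(1/\delta))/\varepsilon$ examples and time $O(n^2)$ per example.
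\end{abstract}

\section{Introduction}

Tomography of an arbitrary $n$-qubit state consumes a number of copies exponential in $n$~\cite{haah,ow}. Aaronson~\cite{aaronson} showed that $O(n)$ examples are enough if one only wants to predict most measurements from an unknown distribution. His theorem does not provide a fast algorithm, and he asked whether stabiliser states admit one.

Rocchetto~\cite[Theorem 3]{rocchetto} proved that they do, for Pauli measurements. His learner extracts independent stabiliser generators from the data. It predicts by testing commutation and linear dependence, solving a binary linear system, and recovering a sign with the methods of~\cite{ag}. The accuracy of these predictions on unseen measurements comes from Aaronson's theorem. That theorem rests in turn on the lower bound for quantum random access codes~\cite{antv} and on generalisation bounds for the fat-shattering dimension~\cite{ab}. The later accounts that we know of~\cite{yoganathan,survey} follow the same route.

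There are two ready ways to shorten it. Since there are $2^{O(n^2)}$ stabiliser states, the classical Occam bound~\cite{occam} can stand in for Aaronson's theorem, at the price of a sample size quadratic in $n$. A linear sample size can be kept by using bounds for intersection-closed classes~\cite{darnstadt,hanneke}, or the lemma of Grewal, Iyer, Kretschmer and Liang on the span of random binary vectors~\cite[Lemma 2.3]{gikl}. Both substitutions leave the algebraic half of the proof as it was.

In this paper both halves come from one rule: while a stored stabiliser $S$ has the same leading bit as $P$, replace $P$ by $PS$. The rule preserves expectation values, so there is no sign to recover. When it stops, the prediction can be read off. A wrong prediction exposes a stabiliser with a new leading bit, and there are only $2n$ bits. The proof needs no learning theorem, concentration inequality, dimension formula, independence criterion, commutation test or linear system.

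The ingredients have a history. The hypothesis state is Rocchetto's. The rule is Gaussian elimination carried out on the operators themselves, known in computational group theory as sifting~\cite{sims}, and echelon forms for stabiliser generators are standard~\cite{ap,gmc}. Enlarging a subgroup after each mistake is the closure algorithm used by Helmbold, Sloan and Warmuth~\cite{hsw}. The idea that a shrinking error set yields sharp sample bounds appears in~\cite{hanneke,gikl}; our last step is closest to the lemma of~\cite{gikl}, with a direct induction in place of its Chernoff bound. Our contribution is the proof obtained by organising everything around the rule.

Section~\ref{sec:pac} specifies what must be proved. Sections~\ref{sec:stab} and~\ref{sec:learn} contain the entire proof, and Section~\ref{sec:conc} records some by-products.

\section{Quantum states in the PAC model}
\label{sec:pac}

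A state $\rho$ is a positive semidefinite matrix of trace one. A two-outcome measurement $\{E,I-E\}$ accepts it with probability $\Tr(E\rho)$. The learner receives a \textit{training set} $T=\{(E_i,\Tr(E_i\rho))\}_{i=1}^m$.

\begin{definition}
\label{def:pac}
A class of $n$-qubit states is efficiently PAC-learnable with respect to a set $\mathcal{M}$ of measurements if a polynomial-time algorithm, given error parameters $\eta,\gamma,\varepsilon,\delta\in(0,1)$ and a training set over $\mathcal{M}$ for any $\rho$ in the class, returns a description of a state $\sigma$ with the following properties.
\begin{enumerate}
\item[(i)] \textup{Prediction.} For $E\in\mathcal{M}$, the value $\Tr(E\sigma)$ is computable in polynomial time.
\item[(ii)] \textup{Consistency.} $|\Tr(E_i\sigma)-\Tr(E_i\rho)|\le\eta$ for every $i$.
\item[(iii)] \textup{Generalisation.} If the $E_i$ are drawn independently from any distribution $\cD$ on $\mathcal{M}$, and $m$ exceeds a fixed polynomial in $n,1/\gamma,1/\varepsilon,1/\delta$, then with probability at least $1-\delta$
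\[
\Pr_{E\sim\cD}\big[\,|\Tr(E\sigma)-\Tr(E\rho)|>\gamma\,\big]\le\varepsilon .
\]
\end{enumerate}
\end{definition}

In~\cite{rocchetto}, (i) and (ii) are obtained in time $O(mn^3)$, while (iii) is taken from~\cite{aaronson} with a sample size of order
\begin{equation}
\label{eq:mq}
\frac{1}{\gamma^2\varepsilon^2}\left(\frac{n}{\gamma^2\varepsilon^2}\log^2\frac{1}{\gamma\varepsilon}+\log\frac1\delta\right).
\end{equation}
We prove all three directly.

This task should be distinguished from identifying a stabiliser state from its copies, as in~\cite{montanaro,bittel}. There the learner selects the measurements. Here they are imposed by $\cD$ and need not determine the state.

\section{Stabiliser formalism}
\label{sec:stab}

Since $Y=iXZ$, each element of the Pauli group $\mathcal{P}_n$ has a unique expression
\[
P=c\,X^{b_1}Z^{b_2}\otimes\cdots\otimes X^{b_{2n-1}}Z^{b_{2n}},\qquad c\in\{\pm1,\pm i\},\quad b\in\{0,1\}^{2n},
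\]
and we store it as the pair $(c,b)$. The relations $X^2=Z^2=I$ and $ZX=-XZ$ let us multiply two such operators in time $O(n)$. They also show that the strings $b$ add modulo $2$ and that $P^2=\pm I$. If $b=0$ then $P=cI$ is a \textit{scalar}. Otherwise $P$ is traceless, because $X$, $Z$ and $XZ$ are, and we call the position of the first $1$ in $b$ its \textit{pivot}. Scalars have no pivot.

A \textit{stabiliser group} is an Abelian subgroup $\cS\subset\mathcal{P}_n$ with $-I\notin\cS$. Its elements square to $I$, so they are Hermitian with eigenvalues in $\{\pm1\}$, and $I$ is the only scalar among them. The associated \textit{stabiliser state}, which may be pure or mixed, is
\[
\rho=2^{-n}\sum_{S\in\cS}S .
\]
Multiplication by $S\in\cS$ permutes the terms of this sum, so $S\rho=\rho$.

A \textit{Pauli measurement} is $E=(I+P)/2$ with $P\in\mathcal{P}_n$ Hermitian. As $\Tr(E\rho)=(1+\Tr(P\rho))/2$, we identify $E$ with $P$ and write examples as pairs $(P,y)$ with $y=\Tr(P\rho)$. We need one familiar fact about these labels (compare~\cite[Lemma 1]{rocchetto}).

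\begin{lemma}
\label{lem:label}
If $P\in\mathcal{P}_n$ is Hermitian and $y=\Tr(P\rho)\neq0$, then $y=\pm1$ and $yP\in\cS$.
\end{lemma}

\begin{proof}
Some $S\in\cS$ has $\Tr(PS)\ne0$, so $PS$ is a scalar $cI$. Then $y=\Tr(PS\rho)=c$. Since $y$ is real, $y=\pm1$, and $yP=P(PS)=S$.
\end{proof}

\section{Learning stabiliser states}
\label{sec:learn}

\begin{theorem}[Efficient PAC-learnability of stabiliser states]
\label{th:main}
From $m$ Pauli examples $(P_i,y_i)$ of an $n$-qubit stabiliser state $\rho$, Algorithm~\ref{alg:learn} computes in time $O(mn^2)$ a description of a state $\sigma$ such that:
\begin{enumerate}
\item[(i)] $\Tr(P\sigma)$ can be computed in time $O(n^2)$ for every Pauli measurement $P$;
\item[(ii)] $\Tr(P_i\sigma)=y_i$ for every $i$;
\item[(iii)] if $\varepsilon,\delta\in(0,1)$, $m\ge(3n+2\ln(1/\delta))/\varepsilon$, and the $P_i$ are drawn independently from any distribution $\cD$ on Pauli measurements, then with probability at least $1-\delta$
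\[
\Pr_{P\sim\cD}\big[\Tr(P\sigma)\ne\Tr(P\rho)\big]\le\varepsilon .
\]
\end{enumerate}
In particular, Definition~\ref{def:pac} is met even with $\eta=\gamma=0$.
\end{theorem}

We first describe the hypothesis and the reduction rule, then the learner, and then verify the three properties in order.

A \textit{table} is a set $\cL\subseteq\cS\setminus\{I\}$ whose elements have distinct pivots. Thus $|\cL|\le2n$, and we keep $\cL$ in an array indexed by pivot. It describes the hypothesis
\begin{equation}
\label{eq:hyp}
\sigma_\cL=2^{-n}\prod_{S\in\cL}(I+S).
\end{equation}
To \textit{reduce} an operator $P\in\mathcal{P}_n$, apply the following rule:
\begin{center}
\textit{while some $S\in\cL$ has the same pivot as $P$, replace $P$ by $PS$.}
\end{center}
Each step moves the pivot to the right or produces a scalar, so the reduction ends within $2n$ steps and takes time $O(n^2)$. The result $R$ is the \textit{remainder} of $P$. Either it is a scalar or its pivot does not occur in $\cL$.

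\begin{lemma}
\label{lem:reduce}
For every table $\cL$, the matrix $\sigma_\cL$ is a state. If the remainder $R$ of $P$ is a scalar $cI$, then $\Tr(P\sigma_\cL)=\Tr(P\rho)=c$. Otherwise $\Tr(P\sigma_\cL)=0$.
\end{lemma}

\begin{proof}
A non-empty product of Pauli operators with distinct pivots is traceless, because exactly one factor has a $1$ at the smallest of these pivots. Expanding Eq.~\ref{eq:hyp} therefore gives $\Tr\sigma_\cL=1$, and $\Tr(R\sigma_\cL)=0$ when $R$ is not a scalar. The factors $I+S$ commute and are positive semidefinite, so $\sigma_\cL\succeq0$.

For $S\in\cL$ we have $S\rho=\rho$, and also $S\sigma_\cL=\sigma_\cL$ because $S(I+S)=I+S$. Hence a step $P\mapsto PS$ changes neither $\Tr(P\rho)$ nor $\Tr(P\sigma_\cL)$, and both may be evaluated at $R$.
\end{proof}

For instance, $\{XX,ZZ\}$ is a table for a Bell state, with strings $1010$ and $0101$. The reduction $YY\mapsto-ZZ\mapsto-I$ shows that $YY$ has expectation $-1$.

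\begin{algorithm}[H]
\caption{Learning by reduction}
\label{alg:learn}
\textbf{Input:} examples $(P_1,y_1),\dots,(P_m,y_m)$\\
\textbf{Output:} a table $\cL$, describing $\sigma=\sigma_\cL$
\begin{algorithmic}[1]
\State $\cL\gets\emptyset$
\For{$i=1$ to $m$}
\State $R\gets$ the remainder of $P_i$
\State \textbf{if} $y_i\ne0$ and $R$ is not a scalar \textbf{then} add $y_iR$ to $\cL$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textit{(i) Prediction.} An added operator $y_iR$ has a new pivot. It is $y_iP_i$ times elements of $\cL$, so it lies in $\cS$ by Lemma~\ref{lem:label}. Hence $\cL$ is always a table. By Lemma~\ref{lem:reduce}, $\sigma$ is a state and a prediction costs one reduction. Learning costs $m$ reductions.

\medskip
\textit{(ii) Consistency.} Call a Pauli measurement $P$ an \textit{error} of $\cL$ if $\Tr(P\sigma_\cL)\ne\Tr(P\rho)$. By Lemma~\ref{lem:reduce}, this happens exactly when $\Tr(P\rho)\neq0$ and the remainder of $P$ is not a scalar. So the table grows precisely when the current example is an error.

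Enlarging a table does not alter a reduction that ended in a scalar. Therefore \textit{the set of errors can only shrink}. Moreover, once $y_iR$ has been added, the reduction of $P_i$ reaches $R$ as before and takes one more step, to the scalar $y_iR^2$. Thus no example is an error at any time after it has been processed.

\medskip
\textit{(iii) Generalisation.} Call a table \textit{bad} if its errors have total probability greater than $\varepsilon$ under $\cD$. We claim that if the loop starts from any table with $k=2n-|\cL|$ unused pivots and reads $m$ independent examples, then
\[
\Pr[\text{the final table is bad}]\le2^k(1-\varepsilon/2)^m .
\]
We use induction on $m$, the case $m=0$ being trivial. Let $q$ be the probability that the first example is an error of the starting table. If $q\le\varepsilon$, the final table cannot be bad, since the set of errors only shrinks. Suppose that $q>\varepsilon$. The first example lowers $k$ by one with probability $q$, and otherwise changes nothing. The induction hypothesis, applied to the other $m-1$ examples, gives the bound
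\[
\big(q\,2^{k-1}+(1-q)\,2^k\big)(1-\varepsilon/2)^{m-1}
=2^k(1-q/2)(1-\varepsilon/2)^{m-1}\le2^k(1-\varepsilon/2)^m ,
\]
as claimed. The empty table has $k=2n$, and $4^ne^{-\varepsilon m/2}\le(4e^{-3/2})^n\delta\le\delta$ for the stated $m$.
\end{proof}

The sample size in Eq.~\ref{eq:mq} is recovered for all values of the parameters. For $\gamma<1/2$ our bound is at most a constant times that expression. For $\gamma\ge1/2$ no examples are needed, since Lemmas~\ref{lem:label} and~\ref{lem:reduce} give $|\Tr(E\sigma)-\Tr(E\rho)|\le1/2$ for every Pauli measurement $E$.

\section{Conclusion}
\label{sec:conc}

The efficient PAC-learnability of stabiliser states follows from two observations: multiplying by a stabiliser preserves expectation values, and a product of Pauli operators with distinct pivots is traceless. We have not reproved Aaronson's theorem, which covers all states and all consistent hypotheses. It is not needed here, because this particular learner never acquires a new error.

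The argument gives somewhat more than was asked. Since $2^{|\cL|-n}=\Tr(\sigma_\cL\rho)\le1$, a table in fact has at most $n$ elements. Used online, Algorithm~\ref{alg:learn} therefore makes at most $n$ wrong predictions on any sequence of Pauli measurements. Its sample size is also optimal up to a constant factor. A Boolean class of VC dimension $d\ge2$ requires $\Omega((d+\log(1/\delta))/\varepsilon)$ examples when $\varepsilon\le1/8$ and $\delta\le1/100$~\cite{ehkv}, and computational basis states realise every sign pattern on the $n$ single-qubit measurements $Z_1,\dots,Z_n$.

As in~\cite{rocchetto}, the labels are assumed to be correct. An equally short treatment of corrupted labels is unlikely, since Gollakota and Liang~\cite{gl} showed that learning stabiliser states under classification noise is at least as hard as learning parities with noise.

\end{document}
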